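# The Tricritical Point of ε–1-in-3 Satisfiability Lies Below the Unit-Clause Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider random 1-in-3 satisfiability with average connectivity γ, in which each literal is negated with probability ε. Raymond, Sportiello and Zdeborová showed that the SAT/UNSAT threshold equals $1/(4\epsilon(1-\epsilon))$ for $\epsilon_0\le\epsilon\le1/2$, where $\epsilon_0=0.27263\ldots$ is the limit of their unit-clause analysis. We prove that the formula stays exact on a strictly larger interval $[\epsilon_0-\delta_0,1/2]$, for a small $\delta_0>0$ which we do not evaluate. We also prove that it fails for every $0<\epsilon\le0.2706$. The tricritical point is therefore strictly below the unit-clause value, and within $0.0021$ of it.

## I. Introduction and motivation

For most NP-complete constraint satisfaction problems, no closed form is known for the density at which random instances become unsatisfiable. The 1-in-3 problem is an exception. With unbiased negations, its transition occurs exactly where unit-clause implications start to percolate [2]. Without negations it becomes Exact Cover, for which the published rigorous bounds do not meet [3, 4].

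Raymond, Sportiello and Zdeborová [1] connected these two cases through the probability of negation ε. They showed that the percolation point remains the threshold for $\epsilon\ge\epsilon_0$. For smaller ε, fixing variables initially raises the branching ratio of the implications, and their algorithm fails short of percolation. Their non-rigorous cavity computations suggested that the threshold leaves the percolation line at $\epsilon=0.2277$ or $0.2429$ (replica symmetric), or at $0.26\pm0.01$ (one step of symmetry breaking). This left open whether $\epsilon_0$ is a feature of the problem or of the algorithm. To our knowledge, their interval has not been enlarged since.

The situation resembles $(2+p)$-SAT, where the unit-clause value is $2/5$ [5] and the tricritical point was studied with replicas in [6, 7]. Recent work on the existence and variational description of the random $k$-SAT threshold [8, 9] concerns ordinary disjunctions and does not address the question treated here.

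### A. The model

A *random literal* is a uniformly chosen variable, negated with probability ε. A 1-in-3 clause is satisfied when exactly one of its three literals is true. The formula $F(n,\gamma,\epsilon)$ has $n$ variables and a Poisson$(\gamma n/3)$ number of such clauses on independent random literals. Clauses that repeat a variable are discarded. This agrees with the ensemble of [1] up to $o(1)$ in total variation. Put

$$s=2\epsilon(1-\epsilon),\qquad \gamma_{\rm uc}=\frac1{2s}.$$

The number $\epsilon_0=0.27263\ldots$ is the solution in $(0,1/2)$ of $(1-s)^3=s^2(1+s)$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

### B. Main results and organization of the paper

**Theorem.**

**(a)** *There is $\delta_0>0$ such that, for every $\epsilon\in[\epsilon_0-\delta_0,1/2]$, the formula $F(n,\gamma,\epsilon)$ is w.h.p. satisfiable if $\gamma<\gamma_{\rm uc}$ and w.h.p. unsatisfiable if $\gamma>\gamma_{\rm uc}$.*

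**(b)** *For every $0<\epsilon\le0.2706$ there are $\gamma<\gamma_{\rm uc}$ and $c>0$ such that w.h.p. every assignment violates at least $cn$ clauses of $F(n,\gamma,\epsilon)$.*

Define the tricritical point $\epsilon_c$ as the infimum of those $\epsilon'$ for which $\gamma_{\rm uc}$ is the threshold on all of $[\epsilon',1/2]$. The theorem gives

$$0.2706\le\epsilon_c<\epsilon_0=0.27263\ldots$$

Section II deduces the theorem from three propositions. Section III proves the central one, an inequality between moments of the backbone. Appendices A and B prove the other two, and Appendix C passes from positive to high probability.

Several tools come from earlier work. Section III uses stochastic stability [10] and the rigorous cavity scheme [11]. Appendix A follows the multitype analyses of [1, 3, 12]. Appendix B uses interpolation [13, 14], together with the observation of [6, 7] that non-integer fields improve estimates of a tricritical point.

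## II. Rigorous bounds on the SAT/UNSAT threshold

### A. Lower bound

We start from a modified ensemble that unit-clause propagation can solve, and deform it into the true one. Fix $\epsilon\in[1/4,1/2]$, so that $3/8\le s\le1/2$. Fix also $1/2\le\gamma<\gamma+\zeta<\gamma_{\rm uc}$, and set

$$\rho=\max\Big\{0,\;1-\frac{s^2(1+s)}{(1-s)^3}\Big\}.$$

This is continuous in ε and vanishes for $\epsilon\ge\epsilon_0$.

We use the following constraints, always on independent random literals. Repeated variables are allowed from now on.

- A *unit* asks its literal to be false.
- An *at-most-one clause* forbids two of its three literals to be true.
- A $\mathrm{NAND}_k$ *clause* forbids all of its $k$ literals to be true.
- A *side constraint* of type $P$ asks the values of $r$ literals to lie in $P$. Here $P\subseteq\{0,1\}^r$ is nonempty and closed under changing a 1 to a 0.

The arity $r\ge3$ is a large constant. Units and $\mathrm{NAND}_3$ clauses are special side constraints.

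Let $J_0$ and the $J_P$, one for each type, be independent with law

$$\mathbb P(J=j)\propto\exp\big(-n^{-3/10}|j-n^{2/5}|\big),\qquad j\ge0.$$

For $z\in[0,1]$, the ensemble has $n'=n+J_0$ variables and $J_P$ side constraints of each type $P$. It also has Poisson numbers of 1-in-3, at-most-one and $\mathrm{NAND}_4$ clauses, with respective means $\gamma_1n'^3/3n^2$, $\gamma_2n'^3/3n^2$ and $\gamma_4n'^4/4n^3$, where

$$\gamma_1=\gamma-\gamma\rho(1-z),\qquad\gamma_2=(\gamma\rho+\zeta)(1-z),\qquad\gamma_4=\frac{1-z}{25}.$$

Write $\bar\gamma=\gamma_1+\gamma_2$, so that $1/2\le\bar\gamma<\gamma_{\rm uc}$.

For a set $V$ of assignments, $V\wedge X$ denotes its members that satisfy the constraint $X$. We say that $X$ *kills* $V$ if $V\ne\emptyset$ and $V\wedge X=\emptyset$. The *backbone* $N(V)$ is the probability that a random unit kills $V$. Let $W$ be the solution set of the ensemble, and put

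$$p=\mathbb P(W\ne\emptyset),\qquad e_k=\mathbb E\,N(W)^k,\qquad \xi=n^{-1/5}e_2+\frac pn+n^{-2}.$$

Here and in Section III, $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on $\epsilon,\gamma,\zeta,r$, but not on $n$ or $z$.

**Proposition 1.** *For every $r$, we have $\liminf_n p>0$ at $z=0$.*

**Proposition 2.** *Suppose that $\rho\le2^{-21}$. For every $u>0$ there is an $r$ such that, for all $z$,*
$$e_3\le Ce_4+ue_2+O(\xi).$$

We now follow $p$ along the deformation. Let $q$ be the probability that three random literals can all be false in $W$, while no member of $W$ makes exactly one of them true. An at-most-one clause kills $W$ with probability at least $e_2$. A 1-in-3 clause kills $W$ with a probability that is larger by $q$. A $\mathrm{NAND}_4$ clause kills $W$ with probability $e_4$. Differentiating the Poisson weights gives

$$\frac{dp}{dz}\ge n\Big(\frac{\zeta e_2}3+\frac{e_4}{100}-4\rho q\Big)-O(n^{-2}).$$

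Lemma 2 below gives $q\le Ce_3+O(\xi)$. Apply Proposition 2 with $u=\zeta$. If ρ is below an absolute constant, the two positive terms absorb all multiples of $e_2$ and $e_4$, including the one in ξ. Hence

$$\frac{dp}{dz}\ge-O(p+1/n).$$

By Proposition 1, $p$ stays bounded away from zero at $z=1$. At that point the ensemble contains a copy of $F(n,\gamma,\epsilon)$.

The condition on ρ holds on an interval $[\epsilon_0-\delta_0,1/2]$. On this interval, $F$ is thus satisfiable with probability bounded away from zero for every $\gamma<\gamma_{\rm uc}$. Appendix C upgrades this to high probability.

### B. Upper bound

**Proposition 3.** *Let $0<\epsilon\le1/2$. Suppose that $\gamma>\gamma_{\rm uc}$, or that $\gamma=\gamma_{\rm uc}$ and $(1-s)^3-s^3>1.027\,s^2$. Then, for some $c>0$, w.h.p. every assignment violates at least $cn$ clauses of $F(n,\gamma,\epsilon)$.*

The first case completes part (a) of the theorem. For part (b), the ratio $((1-s)^3-s^3)/s^2$ decreases with $s$ and exceeds $1.028$ at $\epsilon=0.2706$. Lowering γ from $\gamma_{\rm uc}$ to $\gamma_{\rm uc}-c$ removes only $cn/3+o(n)$ clauses, so a linear number of violations remains.

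## III. Cavity analysis of the backbone

This section proves Proposition 2. We resolve the solution set into a decreasing sequence of levels. A cavity computation shows that the backbone changes little from one level to another. Comparing many scales then shows that small backbones contribute little to $e_3$.

### A. Stability and cavity identities

Adding a side constraint $X$ shifts one count $J_P$ by one. So, for any function $f$ with values in $[0,1]$, possibly depending on further independent randomness,

$$\mathbb Ef(W\wedge X)=(1+O(n^{-3/10}))\,\mathbb Ef(W)+O(n^{-2}).\tag1$$

The last term is not needed for the upper bound.

A *reversed unit* asks a random literal to be true. Its law is at most 3 times the law of a unit. Adding $k$ units of either kind therefore multiplies $\mathbb Ef$ by at most $C^k$. By Cauchy–Schwarz,

$$n^{-3/5}e_1\le n^{-3/5}\sqrt{pe_2}\le\xi.\tag2$$

The *projection* of $V$ on literals $y_1,\dots,y_k$ is the set of patterns they take in $V$. A literal is *essential* if the projection is not invariant under flipping its coordinate. For random literals,

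$$\mathbb P(\text{the projection of }W\text{ is neither empty nor full})\le C^ke_1.\tag3$$

Indeed, take a missing pattern and impose its coordinates one at a time. One of them kills the current set.

To *unfold* a literal is to replace it by a new Boolean variable $y$ with clauses of its own, as follows.

1. Let $w=\epsilon$ with probability $1-\epsilon$, and $w=1-\epsilon$ otherwise.
2. Attach Poisson$(\bar\gamma w)$ 3-clauses containing $\bar y$, and Poisson$(\bar\gamma(1-w))$ containing $y$. Each is of 1-in-3 type with probability $\gamma_1/\bar\gamma$, and of at-most-one type otherwise.
3. Attach $\mathrm{NAND}_4$ clauses in the same way, with $\gamma_4$ in place of $\bar\gamma$.

The other literals of these clauses are independent random literals, called *boundary literals*. Note that

$$\mathbb Ew=s,\qquad\mathbb Ew^2=\mathbb Ew(1-w)=s/2.\tag4$$

**Lemma 1.** *Let $j\in\{1,2\}$, and let $y_1,\dots,y_k$ be boundedly many random literals. Let $\mathcal E$ depend on the projection of $W$ on them and on independent randomness. Suppose $\mathcal E$ implies that some $y_i$ with $i>j$ is essential. If $\mathcal E^*$ is the same event after unfolding $y_1,\dots,y_j$, then*
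$$\mathbb P(\mathcal E)\le(1+O(n^{-3/10}))\,\mathbb P(\mathcal E^*)+O(\xi).$$

*Proof.* We may assume that all counts $J$ lie in $[2,2n^{2/5}]$. Call the variables of $y_1,\dots,y_j$ marked.

A marked variable may occur twice among the $y_i$, or marked variables may fill two positions of one clause. These cases contribute $O(p/n)$, because $\mathcal E$ requires the rest of the formula to be satisfiable.

Each of the $O(n^{2/5})$ side constraints contains a marked variable with probability $O(1/n)$. Delete such a constraint. Then $\mathcal E$ forces the projection on the $y_i$ and the other literals of that constraint to be neither empty nor full. By (2) and (3), this case contributes $O(\xi)$.

In the remaining case, delete the marked variables and their clauses. This lowers $J_0$ by $j$, which costs a factor $1+O(n^{-3/10})$. The deleted clauses are distributed as in the unfolding, except that their Poisson means are larger by a factor $1+O(n^{-3/5})$. For $d$ such clauses, the likelihood ratio is at most $1+O(n^{-3/5})2^d$. Given $d$, the event $\mathcal E^*$ has probability $O(C^de_1)$ by (3). The correction is again $O(\xi)$. ∎

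### B. Events involving three literals

A *minimal nogood* of $V$ is a set of units, of either kind, that kills $V$ while no proper subset does. Every essential literal takes part in one.

Let $U,U',U''$ be independent units. Let $m(V,U)$ be the probability over $U'$ that $\{U,U'\}$ is a minimal nogood. Put

$$M(V)=\mathbb E_Um(V,U),\qquad\chi(V)=\mathbb E_Um(V,U)^2.$$

Let $R(V)$ be the probability that $\{U,U',U''\}$ is a minimal nogood.

**Lemma 2.** *Let $V$ and $V'$ each be obtained from $W$ by adding one side constraint; the two constraints may be dependent. Take $k$ further independent random literals. The probability that at least three of them are essential for $V$ or $V'$ is at most $C^k(e_3+O(\xi))$.*

*Proof.* If $U$ does not kill a nonempty set, it raises its backbone from $N$ to $N+m$. Apply (1) with $X=U$ to the functions $N$, $N^2$ and $M$. This gives, for $W$,

$$\mathbb EM\le e_2+O(n^{-3/10})e_1,$$
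$$\mathbb E(2NM+\chi)\le e_3+O(\xi),$$
$$\mathbb ER\le\mathbb E(NM+2\chi)+O(n^{-3/10})\,\mathbb EM.$$

For the last line, a minimal pair stays minimal after adding $U$, unless $U$ kills the set or forms a minimal pair with one of the two members. By (2), both $\mathbb E\chi$ and $\mathbb ER$ are at most $2e_3+O(\xi)$.

Take a union bound over the three essential literals, and over patterns of the other $k-3$ literals that witness their essentiality. We are left with three literals, the $i$-th being essential for a set $W^i$. Each $W^i$ is $V$ or $V'$ with $k-3$ units of either kind added. Thus $\mathbb Ef(W^i)\le C^k\,\mathbb Ef(W)$.

Choose a minimal nogood of $W^i$ containing the $i$-th literal. Up to constant factors for reversed units, there are four cases.

- One nogood has size three. Use the bound on $\mathbb ER$.
- All have size one. Use Hölder's inequality and $e_3$.
- Two are different pairs. Use Cauchy–Schwarz and the bound on $\mathbb E\chi$.
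- One is a pair, in $W^1$ say, and the remaining literal kills $W^2$.

In the last case write $N^i=N(W^i)$. Either both members of the pair kill $W^2$, or one of them does not. So

$$M(W^1)N^2\le(N^2)^3+2\,\mathbb E_U\big[m(W^1,U)N^2;\ W^2\wedge U\ne\emptyset\big].$$

Apply (1) to the product $N^1N^2$. It bounds the mean of the last expectation by $\mathbb E[N^1N^2(N^1+N^2)]+C^kO(\xi)$. Hölder's inequality finishes the proof. ∎

In the event defining $q$, all three literals are essential. This gives the bound on $q$ used in Section II.

### C. Hard and soft constraints

Fix an integer $I$. For each $L\in\{1,2,4,\dots,2^{I-1}\}$, draw independently a number of random units, uniform in $\{0,\dots,2^I-1\}$. Call them *soft units of cost $L$*. Let $S(\sigma)<4^I$ be the total cost of the soft units violated by σ.

Draw also independent $\mathrm{NAND}_3$ clauses $B_1,B_2,\dots$, and define the decreasing *levels*

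$$V_t=\{\sigma\in W:\ \sigma\text{ satisfies }B_1,\dots,B_{t+S(\sigma)}\},\qquad t\ge0.$$

We need only $t\le2^{I+12}$. For large $r$, each of these levels is $W$ with one side constraint added. Write $N_t=N(V_t)$. Let $D$ be the last $t$ with $V_t\ne\emptyset$, with $D=-1$ if $V_0=\emptyset$.

The shifted sequence $(V_{t+L})_t$ is the same construction applied to $W\wedge B_1\wedge\dots\wedge B_L$. By (1), the law of the levels is therefore shift invariant, up to the errors in (1). In law, one shift adds one fresh $\mathrm{NAND}_3$ clause, so

$$\mathbb P(0\le D<L)=\sum_{t<L}\mathbb EN_t^3=Le_3+O(\xi).\tag5$$

This also holds for any fixed numbers of soft units up to $2^I$.

Put $b=e_3+C'\xi$, where $C'$ depends on $r$ and is large enough to absorb the $O(\xi)$ errors below. Define

$$T(L)=\mathbb E[N_0^2;\,D<L].$$

Hölder's inequality and (5) give

$$T(L)\le L^{1/3}b.\tag6$$

Now fix one of the costs $L$, and write $T=T(L)$ and $\Delta=N_L-N_0$. Set

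$$\tau=\mathbb E[N_0;D<L],\qquad\mu=\mathbb E[M(V_0);D<L],$$
$$\pi=\mathbb E[N_0\Delta;D\ge L],\qquad G=\mathbb E[\Delta^2;D\ge2L].$$

Let $M'$ be the probability that two units form a minimal nogood of $V_0$ and that each kills $V_L$. When $D\ge L$ we have $M'\le\Delta^2$.

**Lemma 3.** $\ \mu+2\pi+G+\mathbb E[M';L\le D<2L]\le T+Cb.$

*Proof.* Let $\tau^+$ be the value of τ after adding one more soft unit $U$ of cost $L$. The number of such units is uniform, so the difference telescopes. By (5),

$$\tau^+-\tau\le2^{-I}Lb\le b.$$

The new levels are $(V_t\wedge U)\cup V_{t+L}$. Thus $\tau^+$ is the probability of one of two disjoint events, where $U'$ is another unit:

- $D<L$, and $U'$ kills $V_0\wedge U$;
- $L\le D<2L$, each of $U,U'$ kills $V_L$, and together they kill $V_0$.

Counting these events gives

$$\tau^+=\tau-T+\mu+\mathbb E[N_0^2+2N_0\Delta+M';\ L\le D<2L].$$

Shift invariance gives $\mathbb E[N_L^2;D\ge2L]=\mathbb E[N_0^2;D\ge L]+O(\xi)$. Equivalently,

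$$\mathbb E[N_0^2;L\le D<2L]=\mathbb E[2N_0\Delta+\Delta^2;D\ge2L]+O(\xi).$$

Substituting this proves the lemma. ∎

### D. The cavity inequality

Let $l,l'$ be random literals. Call $l$ *upward* if the projections of $V_0$ and $V_L$ on $(l,l')$ are both closed under changing $l$ from false to true. Define *downward* by the opposite change.

**Lemma 4.** *Outside an event of probability $Cb$, either one of $l,l'$ is upward or both are downward.*

*Proof.* Otherwise one literal, say $l$, is neither upward nor downward, while $l'$ is essential. Unfold $l$ by Lemma 1. The number of boundary literals has bounded exponential moments. By Lemma 2, outside an event of probability $Cb$, at most one of them is essential besides $l'$.

If that literal lies in a 3-clause, give $l$ the value that makes its own literal in this clause false. Otherwise give $l$ either value. Every attached clause can then be satisfied by adjusting inessential literals. Hence $l$ is upward or downward. ∎

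**Lemma 5.** $\ G\le4\rho T+Cb.$

*Proof.* The quantity τ is the probability that a random literal $y$ is true throughout $V_0\ne\emptyset$ while $V_L=\emptyset$. This forces a literal of some soft unit or some $B_i$ to be essential, so we may unfold $y$.

Let $K_t(X)$ be the indicator of $V_t\wedge X=\emptyset$. For a set $A$ of attached clauses, let $X$ be the constraints they leave on the boundary when $y$ is false, and $X'$ those left when $y$ is true. Put

$$f(A)=K_0(X)\,[K_L(X')-K_0(X')].$$

With $A$ the set of all attached clauses, Lemma 1 and (5) give $\tau\le\mathbb Ef(A)+O(\xi)$.

Call a 3-clause *type a* if it contains $\bar y$, and *type b* if it contains $y$. A clause of type a contributes two units $U,U'$ to $X$. It contributes to $X'$ a constraint $Q$ on the same two literals, which is either "exactly one true" or "at most one true". For type b the roles of $X$ and $X'$ are exchanged.

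Expand $f(A)=\sum_{B\subseteq A}\hat f(B)$, where

$$\hat f(B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}f(B').$$

A 3-clause with no essential boundary literal can be omitted without changing $f$. So can a 4-clause with at least one inessential boundary literal. Also $f(\emptyset)=0$ and $\sum_B|\hat f(B)|\le3^{|A|}$. By Lemma 2, up to an error $Cb$ we need only keep the sets $B$ made of one or two 3-clauses.

*Two clauses.* By Lemma 2 we may suppose that each has exactly one essential literal, which can be chosen in four ways. Then $Q$ is vacuous, and each pair of units reduces to a single unit.

For two clauses of type a, the resulting term is

$$[K_0(U\wedge U')-K_0(U)-K_0(U')]\,\mathbf 1\{0\le D<L\},$$

with mean $\mu-T$. For one clause of each type, it is

$$K_0(U)\,[K_L(U')-K_0(U')-\mathbf 1\{0\le D<L\}],$$

with mean $\pi-T$. For two clauses of type b it vanishes.

By (4), the expected numbers of pairs in the first two cases are $\bar\gamma^2s/4$ and $\bar\gamma^2s/2$. By Lemma 3, the total contribution is at most

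$$\bar\gamma^2s(\mu+2\pi-3T)+Cb\le-\bar\gamma^2s(2T+G)+Cb.\tag7$$

*One clause of type a.* The term is $K_0(U\wedge U')[K_L(Q)-K_0(Q)]$. If one of the two literals is upward, both versions of $Q$ give the same $K_t(Q)$. If both are downward, the term vanishes for either version.

By Lemma 4 we may therefore take $Q$ to be "at most one true". Then $K_t(Q)=K_t(U)K_t(U')$, and the mean is

$$2\tau-2T+\mu+2\pi+\mathbb E[M';D\ge L].$$

Since $\mathbb E[M';D\ge2L]\le G$, Lemma 3 bounds this by

$$2\tau-T+Cb.\tag8$$

*One clause of type b.* The term is $K_0(Q)[K_L(U\wedge U')-K_0(U\wedge U')]$. It vanishes if $Q$ is "at most one true", or if one of the literals is upward. If both are downward, it is nonzero only when both are false throughout $V_0\ne\emptyset$ and $V_L=\emptyset$.

To bound the probability of this last event, unfold both literals. Each needs an essential boundary literal. By Lemma 2 we may suppose that each has exactly one. That boundary literal must lie in a 3-clause containing the unfolded literal itself, since otherwise the unfolded literal could be made true.

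Both unfolded literals can then always be made false. The event thus says that the two boundary literals are true throughout $V_0$ and that $0\le D<L$. The expected number of choices is $(2\bar\gamma(1-s))^2$, so the mean of the term is at most

$$4\bar\gamma^2(1-s)^2T+Cb.\tag9$$

The expected numbers of clauses of types a and b are $\bar\gamma s$ and $\bar\gamma(1-s)$. Summing (7)–(9) gives

$$(1-2\bar\gamma s)\tau+\bar\gamma^2sG\le\big[4\bar\gamma^3(1-s)^3-\bar\gamma s-2\bar\gamma^2s\big]T+Cb.$$

Drop the first term, which is nonnegative, and divide by $\bar\gamma^2s$. The coefficient of $T$ is then increasing in $\bar\gamma$. At $\bar\gamma=1/(2s)$ it equals

$$\frac{2\,[(1-s)^3-s^2(1+s)]}{s^2}\le4\rho.\qquad∎$$

### E. Comparison of scales

We now improve the exponent in (6).

**Lemma 6.** *If $\rho\le2^{-21}$ and $I$ is a multiple of 4, then $T(L)\le CL^{1/8}b$ for $L=2^{I/4}$.*

*Proof.* Let $k=2^{12}$. For any of the costs $L$, put

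$$A_j=\mathbb E[N_0^2;\ jL\le D<(j+1)L].$$

By shift invariance, $A_j$ equals $\mathbb E[N_L^2;(j+1)L\le D<(j+2)L]+O(\xi)$. The triangle inequality in $L^2$, followed by Cauchy–Schwarz, gives for $1\le j<k$

$$\sqrt{A_1}\le\sqrt{A_j}+\sqrt{kG}+O(\sqrt\xi).$$

Square, average over $j$, and apply Lemma 5. Since $A_1=T(2L)-T(L)$,

$$T(2L)\le\Big(1+\frac3{128}\Big)T(L)+\frac3{k-1}T(kL)+Cb.\tag{10}$$

Set $w_i=2^{i/8}+2^{i/2-I/6}$, and let Λ be the maximum of $T(2^i)/(bw_i)$ over $0\le i\le I+11$. By (6), this ratio is at most 1 for $i=0$ and for $i\ge I$. So if $\Lambda>1$, the maximum is attained at an index $i+1$ for which (10) applies with $L=2^i$.

We have $w_{i+1}\ge2^{1/8}w_i$ and $w_{i+12}\le64w_i$. Hence

$$\Lambda w_i\Big(2^{1/8}-1-\frac3{128}-\frac{192}{4095}\Big)\le C.$$

The bracket exceeds $0.02$, so $\Lambda\le C$. Taking $i=I/4$ proves the lemma. ∎

*Proof of Proposition 2.* Let $v=2^{-h}$ with $h\ge1$ an integer. Use the levels with $I=16h$, and put $L=v^{-4}$. For $0\le j<4^I=v^{-32}$, define

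$$H_j=\{\sigma\in W:\ S(\sigma)\le j,\ \sigma\text{ satisfies }B_1,\dots,B_j\}\subseteq V_0.$$

Suppose that $N_0>v$ and $D\ge L$. Take $\sigma\in V_L$ and $j=S(\sigma)$. Then $N(H_j)>v$, and none of $B_{j+1},\dots,B_{j+L}$ kills $H_j$. These clauses are independent of $H_j$. By (1) and Markov's inequality, $\mathbb P(N(H_j)>v)\le v^{-3}b$. Therefore

$$\mathbb P(N_0>v,\ D\ge L)\le v^{-32}(1-v^3)^Lv^{-3}b\le v^{-35}e^{-1/v}b\le Cb.$$

Together with Lemma 6 and (1), this gives, for $N=N(W)$,

$$\mathbb E[N^2;N>v]\le Cv^{-1/2}b,\qquad\text{hence}\qquad\mathbb E[N^3;v<N\le2v]\le Cv^{1/2}b.$$

Choose an absolute $h_0$ so that the last bound, summed over $h>h_0$, is at most $b/2$. Choose $h_1>h_0$ with $2^{1-h_1}\le u$, and take $r$ large enough for all $h\le h_1$. Splitting the range of $N$ at $2^{-h_0}$ and $2^{-h_1}$ gives

$$e_3\le2^{h_0}e_4+\frac b2+2^{-h_1}e_2.$$

Since $b=e_3+O(\xi)$, the proposition follows. ∎

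## IV. Discussion and conclusions

The value $\epsilon_0$ is a limit of the unit-clause analysis and not of the satisfiable phase. Nevertheless, the interval found in [1] is optimal to within $0.0021$. In particular, the threshold has already left the percolation line at the replica-symmetric estimates $0.2277$ and $0.2429$, and throughout the one-step estimate $0.26\pm0.01$.

Both halves of the theorem involve the quantity $(1-s)^3-s^2(1+s)$, which vanishes at $\epsilon_0$. In Lemma 5 it is the coefficient of $T$, and the additional term $G$ allows it to be slightly positive. In Appendix B it produces an extensive energy once it exceeds $0.027s^2$.

Two questions remain. The constant $\delta_0$ produced by the proof is very small, and we have not determined $\epsilon_c$ within the remaining window. Also, the proof below $\epsilon_0$ is not algorithmic, so we do not know whether solutions can be found efficiently up to $\gamma_{\rm uc}$ there.

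## Appendix A: Lower bound from unit-clause propagation

We prove Proposition 1. Condition on the counts $J$, all at most $2n^{2/5}$. Condition also on no clause repeating a variable. This has probability bounded below and does not affect the other clauses.

The algorithm keeps a queue of *orders*. An F-order asks a literal to be false, and a T-order asks it to be true. Initially the queue holds F-orders for all $O(n^{2/5})$ literals of the side constraints. W.h.p. these lie on distinct variables.

At each step, execute the oldest order. If the queue is empty, execute an F-order on a random unassigned literal instead. Then reveal the clauses that force a value for the first time:

- 3-clauses that have just received their first true literal;
- 1-in-3 clauses that have just received their second false literal and have no true one;
- 4-clauses that have just received their third true literal and have no false one.

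Add orders for their unassigned literals. The run fails if a variable receives two orders. Otherwise it produces a solution.

Each possible clause is examined at most once, so the numbers of revealed clauses are conditionally Poisson. New orders have uniform unassigned variables and independent signs. We inspect a sign only when its order is executed.

Consider the Markov chain of these counts, ignoring failures. Let $d_t$ be the number of new orders at step $t$, and $q_t$ the queue length after that step. The success probability is at least

$$\mathbb E\prod_{t<n'}\Big(1-\frac{q_t}{n'-t}\Big)_+^{d_t}.\tag{A1}$$

Let $x=t/n'$, and let φ be the probability that a random literal is assigned and false. Let $w$ be the probability that a fresh occurrence of the variable just assigned is true. Its mean is $s$ for an F-order and $1-s$ for a T-order. Up to a factor $1+o(1)$, the mean numbers of new F- and T-orders are at most

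$$w(1-x)\big[2\bar\gamma(1-x+\varphi)+3\gamma_4x^2\big]\qquad\text{and}\qquad2(1-w)\bar\gamma(1-\rho)(1-x)\varphi.$$

Each step raises φ by $(1-w)/n'$. By Azuma's inequality, w.h.p. $\varphi\le(1-s)x+n^{-1/3}$ throughout. Also $3\gamma_4\le2\bar\gamma s^2$. With $\lambda=2s\bar\gamma<1$ and $\kappa=(1-s)/s$, the mean offspring matrix is therefore bounded, up to $o(1)$, by

$$\lambda\begin{pmatrix}P&\kappa Q\\\kappa P&Q\end{pmatrix},\qquad P=(1-x)(1-sx+s^2x^2),\qquad Q=(1-\rho)(1-s)x(1-x).$$

For $0\le x\le1$ we have

$$1-P\ge x(1+s)(1-sx),\qquad P\le1-sx,$$
$$1-Q\ge1-x,\qquad\kappa^2Q\le(1+s)x(1-x).$$

The last inequality follows from the definition of ρ. Hence $(1-P)(1-Q)\ge\kappa^2PQ$, and the spectral radius is at most λ for all $x$.

Add a small constant to every entry, keeping the spectral radius below 1. The Perron vector of the resulting matrix is positive and smooth in $x$. Let $Y_t$ be the size of the queue weighted by this vector. Stop the chain if φ exceeds its bound or if $Y_t>n^{3/4}$.

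Before stopping, $Y_t$ has uniformly negative drift whenever the queue is nonempty, and its increments have bounded exponential moments. So, for small constants $a,c>0$,

$$\mathbb E[e^{aY_{t+1}}\mid\text{past}]\le(1-c)e^{aY_t}+O(1).$$

Thus w.h.p. the chain is never stopped. Up to stopping, $\mathbb Eq_t^2=O(n^{4/5})$ for $t\le\sqrt n$, and $\mathbb Eq_t^2=O(1)$ afterwards. All creation rates carry a factor $1-x$, so

$$\mathbb E\sum_t\frac{d_tq_t}{n'-t}=O(1),\qquad\mathbb E\sum_t\frac{d_tq_t^2}{(n'-t)^2}=o(1).$$

With probability at least $1/2$, the first sum is bounded and the second is below $1/4$. On this event the product in (A1) is bounded away from zero. ∎

## Appendix B: Upper bound from a partial interpolation

We prove Proposition 3. Clauses with repeated variables change the minimum number of violations by $O(1)$ in expectation, so we keep them. One clause changes that minimum by at most 1, so its variance is $O(n)$. It therefore suffices to show that its mean is at least linear in $n$.

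### 1. Replacing a fraction of the clauses by fields

Fix $0<\kappa<1$, and write $\gamma=\gamma_0+\gamma'$ with $\gamma_0=(1-\kappa)\gamma_{\rm uc}$. Let ν be a nonzero finite measure on $(0,1/2]$, with tail $g(x)=\nu(x,\infty)$. Put

$$m_2=\int g^2dx=\iint\min(h_1,h_2)\,d\nu^2,\qquad m_3=\int g^3dx=\iiint\min(h_1,h_2,h_3)\,d\nu^3.$$

For $t\in[0,1]$, take clauses of density $\gamma_0+t\gamma'$, each of cost 1. Add random units whose costs form a Poisson process of intensity $(1-t)n\theta\nu$, where $\theta>0$ is small. Let $nE(t)$ be the expected minimum total cost of violated constraints.

Let $N(x)$ be the backbone of the set of assignments within $x$ of the minimum. A new unit of cost $h$ raises the minimum by $\int_0^hN(x)\,dx$ on average. A new clause kills a set whenever two of its literals are true throughout that set. Hence

$$E'(t)\ge\mathbb E\int_0^1\Big[\gamma'\big(N^2-\tfrac23N^3\big)-\theta gN\Big]dx.$$

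For $N\in[0,1]$ and $a\ge0$, we have $N^2-\frac23N^3-aN\ge-a^2/4-18a^3$. To see this, treat $N\ge3a$ and $N<3a$ separately. Therefore

$$E(1)\ge E(0)-\frac{\theta^2m_2}{4\gamma'}-\frac{18\,\theta^3m_3}{\gamma'^2}.\tag{B1}$$

### 2. The subcritical system to third order

At $t=0$, an *arm* is a unit followed by a chain of $j\ge0$ clauses. Each constraint in it forces a literal of the next clause to be true, and that clause then forces a chosen second literal to be false.

Each further clause multiplies the expected number of arms by $2s\gamma_0=1-\kappa$. Summed over $j$, arms forcing a given variable to be true have intensity $\epsilon\theta\nu/\kappa$. Those forcing it to be false have intensity $(1-\epsilon)\theta\nu/\kappa$.

We use four structures, regarded as trees in the factor graph. The table gives their intensities per variable as $n\to\infty$, summed over lengths. It also gives the least cost they force, in terms of the costs $h_i$ of their units.

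| Structure | Description | Intensity | Forced cost |
|---|---|---|---|
| path | an arm contradicted by a second unit | $\frac{s\theta^2}{2\kappa}\nu^2$ | $\min(h_1,h_2)$ |
| star | three arms making the literals of a clause false | $\frac{\gamma_0}3\big(\frac{(1-s)\theta}\kappa\big)^3\nu^3$ | $h_{\min}$ |
| triangle | three arms making the literals of a clause true | $\frac{\gamma_0}3\big(\frac{s\theta}\kappa\big)^3\nu^3$ | $h_{\min}+h_{\rm mid}$ |
| fork | two arms forcing a variable one way, and a third the other way | $\frac s4\big(\frac\theta\kappa\big)^3\nu^3$ | $\min(h_1+h_2,h_3)$ |

All forced costs are at most 1, so violating a clause is never cheaper.

A triangle contains three paths, whose forced costs add up to $h_{\min}$ more than its own. A fork contains two paths, with excess

$$\min(h_1,h_3)+\min(h_2,h_3)-\min(h_1+h_2,h_3).$$

This equals $h_{\min}$ unless $h_3$ is the largest cost, in which case it equals $(h_{\min}+h_{\rm mid}-h_{\max})_+$. Its integral is thus $(2m_3+\Omega)/3$, where

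$$\Omega=\iiint(h_{\min}+h_{\rm mid}-h_{\max})_+\,d\nu^3.$$

Consider all paths and stars with at most ℓ constraints. Group them into clusters, joining two whenever they share a constraint. Lower bounds on the cost add over clusters. A cluster whose union is a tree with at most three units is a path, a star, a fork or a triangle.

In any other cluster, each member lies in a connected union of at most three members that contains a cycle or at least four units. Indeed, as long as the union is a tree, adjoining a member not already contained in it brings a new unit.

For fixed ℓ, the expected number of such unions with a cycle is $O(1)$. The others are trees with boundedly many leaves, branch points and star centres, joined by chains of weight $1-\kappa$ per clause. Their expected number is $O(\theta^4)n$, uniformly in ℓ.

Now add the forced costs of all paths and stars. Subtract the excesses of all forks and triangles, and subtract 1 for each member of an exceptional cluster. Letting $n\to\infty$ and then $\ell\to\infty$ gives

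$$\liminf_nE(0)\ge\frac{s\theta^2m_2}{2\kappa}+\frac{\theta^3}{\kappa^3}\Big[\frac{1-\kappa}{6s}\big((1-s)^3-s^3\big)m_3-\frac s{12}(2m_3+\Omega)\Big]-O(\theta^4).\tag{B2}$$

If $\gamma>\gamma_{\rm uc}$, then $\gamma'>\kappa/(2s)$. The total coefficient of $\theta^2$ in (B1) and (B2) is positive, and a small θ proves the first case.

If $\gamma=\gamma_{\rm uc}$, the $\theta^2$ terms cancel. The cubic error in (B1) is of order $\kappa^{-2}$, against $\kappa^{-3}$ in (B2). Taking first κ and then θ small, we obtain $\liminf_nE(1)>0$ whenever

$$(1-s)^3-s^3>s^2\Big(1+\frac{\Omega}{2m_3}\Big).\tag{B3}$$

### 3. Choice of the fields

Take $\nu(dh)=\frac13h^{-4/3}dh$ on $[a,1/2]$. As $a\to0$, we have $m_3=\ln(1/a)+O(1)$. Rescaling by the smallest cost gives $\Omega\le\omega\ln(1/a)$, where

$$\omega=\frac29\int_0^1(1-d)\int_1^\infty\big(x(x+d)\big)^{-4/3}dx\,\mathrm dd.$$

For $x\ge1$ we have $x(x+d)\ge(x-1+\sqrt{1+d})^2$. Hence

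$$\omega\le\frac2{15}\int_0^1(1-d)(1+d)^{-5/6}\mathrm dd=\frac2{15}\Big[12(2^{1/6}-1)-\frac67(2^{7/6}-1)\Big]<0.054.$$

For small $a$, condition (B3) therefore follows from $(1-s)^3-s^3>1.027s^2$. ∎

## Appendix C: From positive to high probability

Suppose that, for some ε in part (a) and some $\gamma<\gamma_{\rm uc}$, the formula is not w.h.p. satisfiable. By Section II A, it is then neither w.h.p. satisfiable nor w.h.p. unsatisfiable on a whole interval of densities.

For this situation Hatami and Molloy [15, Corollary 6], building on Friedgut [16], give the following for any fixed distribution of constraints. There are $\alpha,\delta>0$, densities $\gamma_n$, and a fixed unicyclic formula $H$ such that, for infinitely many $n$:

1. $F(n,\gamma_n,\epsilon)$ is unsatisfiable with probability greater than α;
2. $F(n,(1+\delta)\gamma_n,\epsilon)$ is unsatisfiable with probability less than $1-2\alpha$;
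3. $F(n,\gamma_n,\epsilon)$ together with a randomly placed copy of $H$ is unsatisfiable with probability greater than $1-\alpha$.

We conclude by the replacement argument of [17, 18]. The formula $H$ is satisfiable. Let each variable of its cycle make its literal in the next clause false, complete each cycle clause with its third variable, and extend along the attached trees. So statement 3 remains true if $H$ is replaced by $k$ constraints fixing random variables to prescribed values.

If one such constraint kills a set with probability $x$, a random 1-in-3 clause kills it with probability at least $\epsilon^2x^2-O(1/n)$. For a large constant $j$, a group of $j$ clauses therefore kills it with probability at least $x-\alpha/(2k)$, uniformly in $x$. Replacing the $k$ constraints one at a time shows that adding $jk$ random clauses makes the formula unsatisfiable with probability at least $1-3\alpha/2-o(1)$.

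Statement 1 implies $n\gamma_n\to\infty$. Raising the density by the factor $1+\delta$ thus supplies these clauses w.h.p., which contradicts statement 2. ∎
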